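\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Sp}{\operatorname{Sp}}

\title{On the number of values of a strong objective consistent estimate in abelian Polish groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent estimate on a Polish group with an invariant metric is strong objective if its fibres are Haar ambivalent and pairwise congruent up to shy sets. Kintsurashvili, Kiria and Pantsulaia asked whether every such group that is not locally compact carries a strong objective estimate with continuum many values. We show that the answer is negative even if the invariant metric may be chosen freely, and we determine what remains true for abelian groups. Among the cardinals $\kappa\ge2$, exactly $2$ and $\aleph_0$ occur as the number of values in every non-locally-compact abelian Polish group. These two occur for every invariant metric, while every other cardinal fails, in a suitable group, for all invariant metrics. If the group is also torsion-free, the numbers $n(n+1)$ always occur as well, but $4$, all odd numbers and all uncountable cardinals can fail simultaneously.
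\end{abstract}

\section{Introduction}

An estimate $T$ defined on the space $\R^{\N}$ of infinite samples can be consistent and still treat the values of the parameter very unequally. If the fibre $T^{-1}(\theta)$ is shy, that is, Haar null in the sense of Christensen \cite{Chr}, then almost every sample rejects the hypothesis $\theta$. For this reason Kintsurashvili, Kiria and Pantsulaia \cite{KKP} study \emph{objective} estimates, whose fibres are neither shy nor prevalent. They also study \emph{strong objective} estimates, whose fibres are in addition congruent up to shy sets. The model for the second notion is the partition of $\R^{\N}$ into orthants. There are continuum many orthants, none is shy, and changes of sign carry them onto one another up to shy sets. This leads to a strong objective estimate of a real parameter (\cite{KKP}, Theorem 4.1).

Now let $G$ be any non-locally-compact Polish group with an invariant metric. Extending examples of Dougherty \cite{Dou}, Solecki \cite{Sol} found continuum many disjoint closed non-shy subsets of $G$. Hence $G$ carries objective estimates with continuum many values (\cite{KKP}, Theorem 6.19). Remark 6.18 and Problem 6.1 of \cite{KKP} ask whether ``objective'' can be improved here to ``strong objective''. We know of no published answer.

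Congruence, unlike shyness, depends on the metric. A counterexample for one metric would leave open the possibility that the metric was badly chosen, and it would not say how many values are attainable. We therefore allow all invariant metrics and all cardinals $\kappa\ge2$. Our main result, Theorem \ref{main}, is the following dichotomy for non-locally-compact abelian Polish groups.

\begin{quote}
\emph{If $\kappa=2$ or $\kappa=\aleph_0$, then in every such group, for every invariant metric, every orthogonal statistical structure with $\kappa$ parameters has a strong objective consistent estimate. For every other $\kappa\ge2$ there is such a group in which, whatever the invariant metric, no statistical structure with $\kappa$ parameters has one.}
\end{quote}

Thus a countably infinite family of hypotheses can always be treated symmetrically, although three hypotheses sometimes cannot. The negative half comes from the groups $G_2$ and $G_3$ of Table 1. The group $G_0$ shows that torsion is not the only obstruction.

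\begin{table}[ht]
\centering
\caption{Numbers $\kappa\ge2$ of values of strong objective estimates, for any invariant metric}
\medskip
\begin{tabular}{lll}
\hline
Group & Possible & Impossible\\
\hline
$G_2$ (exponent $2$) & $2^j$, $\aleph_0$ & all others\\
$G_3$ (exponent $3$) & $3^j$, $2\cdot3^j$, $\aleph_0$ & all others\\
$G_0$ (torsion-free) & $n(n+1)$, $\aleph_0$ & $4$, odd numbers, uncountable cardinals\\
\hline
\end{tabular}
\end{table}

Several ingredients have earlier sources. Individual invariant metrics with few isometries are studied, for locally compact groups, by Niemiec \cite{Nie}; we need groups on which every invariant metric has few isometries. We build them with two classical devices, quotients by discrete subgroups (see \cite{Ban}) and group topologies in which prescribed elements are made small (see \cite{AHK}). These groups serve as tools, and we claim no priority for their auxiliary properties. Our treatment of finite partitions of $G_0$ uses the annihilator method of Kari and Szabados \cite{KS}. The dilation argument behind that method is applied to measurable tilings by translates in \cite{GGRT}. Here there is no invariant measure, and reflected copies are allowed. Borel tilings of free $\Z^d$-actions by rectangles are obtained in \cite{CU}; we need a version that is symmetric under a reflection, and we derive it from \cite{CJMST}.

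The paper is arranged as follows. Section 2 contains definitions and the results that we quote. In Section 3 we construct estimates with two and with countably many values. In Section 4 we construct $G_2$, $G_3$ and $G_0$ and find their isometries. The main theorem is proved in Section 5, and torsion-free groups are considered in Section 6. Two questions remain open: the case $\kappa=\aleph_0$ for general non-abelian groups, and the remaining even numbers for $G_0$. They are stated at the ends of Sections 5 and 6.

\section{Auxiliary notions and facts from measure theory and descriptive set theory}

Except in Remark \ref{nonab} and Problem \ref{pnonab}, $G$ is an abelian Polish group, written additively. An \emph{invariant metric} on $G$ is a translation-invariant metric that induces its topology. Every such metric is complete, and all of them give the same uniformly continuous maps. Isometries are assumed to be surjective. We fix a Borel linear order $<$ on $G$.

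\begin{defn}[\cite{Chr,KKP}]
A Borel set $A\subseteq G$ is \emph{shy} if some Borel probability measure vanishes on all its translates. Subsets of such sets are also called shy. Complements of shy sets are \emph{prevalent}. A set that is neither shy nor prevalent is \emph{Haar ambivalent}.
\end{defn}

\begin{lem}[\cite{Chr}; see also \cite{Dou}, Proposition 12]\label{shy}
The shy sets form a $\sigma$-ideal that is invariant under the maps $x\mapsto\pm x+g$ and contains no non-empty open set. If $G$ is not locally compact, then every $\sigma$-compact subset of $G$ is shy.
\end{lem}

\begin{lem}[\cite{Chr}]\label{stein}
If $A\subseteq G$ is Borel and not shy, then $A-A$ is a neighbourhood of $0$.
\end{lem}

\begin{lem}[\cite{Kec}, Theorem 12.17]\label{trans}
For every closed subgroup $H$ of a Polish group there is a Borel set that meets each coset of $H$ in exactly one point.
\end{lem}

The next fact says that certain actions have asymptotic separation index at most one. It is used only in the proof of Theorem \ref{pronic}.

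\begin{lem}[\cite{CJMST}, Corollary 5.5 and Section 4]\label{asi}
Let a finitely generated group $D$ of polynomial growth act in a Borel way on a standard Borel space $X$, and let $S\subseteq D$ be finite. Consider the graph that joins $x$ to $sx$ for $s\in S$. Then $X$ can be partitioned into two Borel sets, each of which induces a subgraph with only finite components.
\end{lem}

\begin{defn}[\cite{KKP}, Section 6]
A \emph{statistical structure with $\kappa$ parameters} is a family $(\mu_\theta)_{\theta\in\Theta}$ of Borel probability measures on $G$ with $\operatorname{card}\Theta=\kappa$. It is \emph{orthogonal} if the measures are pairwise singular.

Equip $\Theta$ with the $\sigma$-algebra generated by its singletons. A measurable map $T:G\to\Theta$ is a \emph{consistent estimate} if $\mu_\theta(T^{-1}(\theta))=1$ for all $\theta$. It is \emph{objective} if, in addition, all its fibres are Haar ambivalent. An objective estimate is \emph{strong} for an invariant metric $\rho$ if, for all $\theta,\theta'$, there is an isometry $U$ of $(G,\rho)$ such that $U(T^{-1}(\theta))\,\triangle\,T^{-1}(\theta')$ is shy.
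\end{defn}

\begin{defn}
The \emph{spectrum} $\Sp(G,\rho)$ is the set of cardinals $\kappa\ge2$ with the following property: $G$ can be partitioned into $\kappa$ non-shy Borel sets so that, for any two pieces $A$ and $B$, the set $U(A)\,\triangle\,B$ is shy for some isometry $U$ of $(G,\rho)$.
\end{defn}

\begin{lem}\label{dict}
Let $G$ be non-locally-compact, let $\rho$ be an invariant metric, and let $\kappa\ge2$.

(i) Some statistical structure with $\kappa$ parameters has a strong objective consistent estimate if and only if $\kappa\in\Sp(G,\rho)$.

(ii) If $\kappa\in\Sp(G,\rho)$ and $\kappa\le\aleph_0$, then every orthogonal statistical structure with $\kappa$ parameters has such an estimate.
\end{lem}

\begin{proof}
(i) The fibres of a strong objective estimate witness that $\kappa\in\Sp(G,\rho)$. Conversely, let $(A_\theta)$ be a witnessing partition. No piece is prevalent, since $\kappa\ge2$. Let $\mu_\theta$ be the Dirac measure at a point of $A_\theta$, and put $T=\theta$ on $A_\theta$. This map is measurable because its fibres are Borel.

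(ii) Countably many pairwise singular measures $\mu_\theta$ are carried by pairwise disjoint $\sigma$-compact sets $K_\theta$. Put $K=\bigcup_\theta K_\theta$ and $B_\theta=(A_\theta\setminus K)\cup K_\theta$. For every isometry $U$,
\[
U(B_\theta)\,\triangle\,B_{\theta'}\subseteq\bigl(U(A_\theta)\,\triangle\,A_{\theta'}\bigr)\cup U(K)\cup K .
\]
The sets $K$ and $U(K)$ are $\sigma$-compact, hence shy. So the map with fibres $B_\theta$ is the required estimate.
\end{proof}

The following example shows that the exponent of a group does not by itself restrict the spectrum.

\begin{ex}
Let $H$ be the countably infinite discrete group of exponent $2$. Give $H^{\N}$ the invariant metric $\rho(x,y)=2^{-\min\{n:\,x_n\ne y_n\}}$ for $x\neq y$. Applying an arbitrary permutation of $H$ in each coordinate is an isometry. Splitting $H$ into infinite sets, and sorting points by their first coordinate, shows that the spectrum contains every $\kappa$ with $2\le\kappa\le\aleph_0$.

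We can also split $H$ into two sets $H_0,H_1$, each containing a translate of every finite set. The products $\prod_nH_{s_n}$, $s\in\{0,1\}^{\N}$, are then congruent. Each contains a translate of every compact set, so none is shy. Hence $2^{\aleph_0}$ belongs to the spectrum too.
\end{ex}

\section{A construction of strong objective estimates with two and with countably many values}

\begin{thm}\label{two}
If $G$ is a non-locally-compact abelian Polish group, then $2\in\Sp(G,\rho)$ for every invariant metric $\rho$.
\end{thm}

\begin{proof}
If $G$ has an element $s$ of order $2$, put $U(x)=x+s$. Otherwise put $U(x)=-x$. In either case $U$ is an isometric involution that preserves shy sets and has at most one fixed point. Let $A=\{x:x<U(x)\}$. Then $U(A)$ differs from $G\setminus A$ by at most one point. Since $G$ is not shy, neither $A$ nor $G\setminus A$ is shy.
\end{proof}

\begin{thm}\label{count}
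Every non-compact abelian Polish group $G$ is the disjoint union of a countably infinite family of translates of one Borel set. Consequently, $\aleph_0\in\Sp(G,\rho)$ for every invariant metric $\rho$.
\end{thm}

\begin{proof}
The second assertion follows from the first and Lemma \ref{shy}. Let $K$ be the closure of $2G=\{2x:x\in G\}$.

\textbf{Case 1: $K$ is compact.} Then $G/K$ is a non-compact Polish group of exponent $2$. In an invariant metric it is not totally bounded. So there is $\varepsilon>0$ for which we can choose $h_1,h_2,\dots\in G/K$ with each $h_n$ at distance at least $\varepsilon$ from the finite group generated by its predecessors. Every non-zero element of $H=\langle h_1,h_2,\dots\rangle$ is at distance at least $\varepsilon$ from $0$. Hence $H$ is closed and countably infinite. The $H$-translates of a set given by Lemma \ref{trans} partition $G/K$, and their preimages partition $G$ as required.

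\textbf{Case 2: $K$ is not compact.} Fix an invariant metric and write $|x|$ for the distance from $x$ to $0$. Choose $\varepsilon>0$ so that finitely many closed balls of radius $4\varepsilon$ cannot cover $2G$. For every finite $S\subseteq G$ there is then $f\in G$ with $2f$ at distance greater than $4\varepsilon$ from $S\cup\{2s:s\in S\}$. Both $f$ and $2f$ are at distance greater than $2\varepsilon$ from $S$.

Let $(q_n)_{n\ge1}$ be dense in $G$, and let $B_n$ be the closed ball of radius $\varepsilon$ about $q_n$. Choose $f_1,f_2,\dots$ so that $f_n$ and $2f_n$ are at distance greater than $2\varepsilon$ from every sum of at most five terms from
\[
\{\pm f_j:j<n\}\cup\{\pm q_j:j\le n\}.
\]
Define Borel sets $A_n$ recursively by
\begin{equation}\label{greedy}
f_n+A_n=B_n\setminus\bigcup_{k,j<n}(f_k+A_j).
\end{equation}
The sets $f_k+A_j$ cover every $B_n$, so they cover $G$. We claim that they are pairwise disjoint.

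Suppose that $f_k+A_i$ meets $f_l+A_j$, where $(k,i)\ne(l,j)$. Since $A_i\subseteq B_i-f_i$ and $A_j\subseteq B_j-f_j$, we have
\begin{equation}\label{near}
|(f_k-f_i)-(f_l-f_j)+q_i-q_j|\le2\varepsilon .
\end{equation}
Let $n=\max\{i,j,k,l\}$. By the choice of $f_n$, its formal coefficient in \eqref{near} cannot be $\pm1$ or $\pm2$. So $f_n$ has the same coefficient $c$ in the two brackets.

If $c=1$, then $k=l=n$ and $i\ne j$, and \eqref{near} contradicts the choice of $f_{\max\{i,j\}}$. If $c=-1$, then $i=j=n$ and $k\ne l$, and \eqref{near} contradicts the choice of $f_{\max\{k,l\}}$. If $c=0$, then one of the two pairs is $(n,n)$ and the other has both entries smaller than $n$. This contradicts \eqref{greedy}.

The claim follows, and the sets $f_k+\bigcup_jA_j$, $k\ge1$, partition $G$.
\end{proof}

\section{On groups in which every invariant metric has few isometries}

A \emph{norm} on an abelian group is a non-negative, symmetric, subadditive function that vanishes only at $0$. Let $E_0,E_1,\dots$ be countable abelian groups with norms $|\cdot|_n$ such that $\inf_{x\ne0}|x|_n>0$ for each $n$. Put
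\[
E=\Bigl\{x\in\prod_{n\ge0}E_n:|x_n|_n\to0\Bigr\},\qquad\|x\|=\sup_n|x_n|_n .
\]
This is a totally disconnected Polish group, and the subgroup $E_{\rm fin}$ of finitely supported sequences is dense in it. We regard $E_n$ as a subgroup of $E$. We write $x_{<n}$ and $x_{>n}$ for the parts of $x$ supported below and above $n$.

Let $\Gamma$ be a subgroup of $E_{\rm fin}$ such that
\begin{equation}\label{disc}
\|\gamma\|\ge1\qquad(\gamma\in\Gamma\setminus\{0\}).
\end{equation}
Then $\Gamma$ is closed. We give the Polish group $G=E/\Gamma$ the quotient norm and denote the quotient map by $\pi$.

By \eqref{disc}, every $g\in G$ with $\|g\|<1/2$ has a unique preimage $\tilde g$ of norm less than $1/2$, which we call its \emph{lift}. We have $\|\tilde g\|=\|g\|$, and uniqueness gives
\begin{equation}\label{lift}
\widetilde{g\pm h}=\tilde g\pm\tilde h\qquad(\|g\|,\|h\|<1/4).
\end{equation}
In particular, lifting is isometric on the open ball of radius $1/4$.

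\begin{lem}\label{affine}
Suppose that $G=E/\Gamma$ is non-trivial and has no proper open subgroup. Then $G$ is not locally compact. Moreover, for every uniformly continuous map $\varphi:G\to G$, the map $u=\varphi-\varphi(0)$ is a homomorphism.
\end{lem}

\begin{proof}
If $G$ were locally compact, then $E$ would be locally compact and totally disconnected. By van Dantzig's theorem, $E$ would have arbitrarily small open subgroups. The same would then hold for $G$, contrary to the hypothesis.

Choose $\delta>0$ so that $\|u(x+h)-u(x)\|<1/4$ whenever $\|h\|<\delta$. Fix such an $h$, and let $\psi(x)$ be the lift of $u(x+h)-u(x)$. The map $\psi:G\to E$ is uniformly continuous. Since $E_n$ is uniformly discrete, the periods of the coordinate function $\psi_n$ form an open subgroup of $G$. Hence every $\psi_n$ is constant, and so
\[
u(x+h)=u(x)+u(h)\qquad(x\in G).
\]
The elements $h$ that satisfy this identity form a subgroup. It contains the ball of radius $\delta$, so it equals $G$.
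\end{proof}

\begin{ex}[The groups $G_p$]\label{Gp}
Let $p$ be a prime, and let $V$ be the vector space over $\F_p$ with basis $e_1,e_2,\dots$. Let $(v_n)_{n\ge1}$ list every vector of $V$ infinitely often, with $v_n\in\operatorname{span}\{e_1,\dots,e_n\}$. Divide the basis into consecutive blocks of sizes $J_0,J_1,\dots$, where
\[
J_0=1,\qquad d_n=J_0+\dots+J_{n-1},\qquad J_n=n^{d_n}\quad(n\ge1).
\]
Let $E_n$ be the span of the $n$th block, and let $\mathbf 1_n$ be the sum of the vectors of that block. Write $w(x)$ for the number of non-zero coordinates of $x$, and put
\[
|x|_0=w(x),\qquad|x|_n=\frac{w(x)^{1/d_n}}{n}\quad(n\ge1).
\]
Then $E_{\rm fin}=V$ and $|\mathbf 1_n|_n=1$. Since $d_n\ge n$, the vector $v_n$ is supported below $n$.

Let $\Gamma$ be spanned by the vectors $\mathbf 1_n-v_n$, $n\ge1$. Then
\begin{equation}\label{top}
\text{the last non-zero block of any }\gamma\in\Gamma\setminus\{0\}\text{ is a multiple of some }\mathbf 1_n,\ n\ge1 .
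\end{equation}
This gives \eqref{disc} and shows that $e_1\notin\Gamma$. So $G_p=E/\Gamma$ is a non-trivial Polish group of exponent $p$.

The basis vectors of $E_n$ have norm $1/n$. An open subgroup of $G_p$ therefore contains $\pi(v_n)=\pi(\mathbf 1_n)$ for all large $n$. Hence it contains the dense set $\pi(V)$, and it equals $G_p$.
\end{ex}

\begin{lem}\label{endp}
Every continuous endomorphism $u$ of $G_p$ is multiplication by an element of $\F_p$.
\end{lem}

\begin{proof}
Put $\eta_n=\sup\{\|u(g)\|:\|g\|\le2/n\}$, so that $\eta_n\to0$. Fix $v\in V$ and choose $z\in E$ with $\pi(z)=u(\pi v)$. Take $n$ with $v_n=v$, so large that $\eta_n<1/4$ and $\|z_{>n}\|<1/4$.

Let $L:E_n\to E$ be the linear map that sends each basis vector $e$ to the lift of $u(\pi e)$. Then $\pi L=u\pi$ on $E_n$. Put $b=L\mathbf 1_n$, so that $\pi(b)=\pi(z)$. We estimate $b$ below $n$, above $n$, and at $n$.

A vector $y\in E_n$ with $w(y)\le d_n$ has norm at most $2/n$, because $d^{1/d}\le2$ for $d\ge1$. It can be reached from $0$ by adding basis vectors one at a time without the weight exceeding $d_n$. Applying \eqref{lift} at each step shows that $Ly$ is the lift of $u(\pi y)$. Thus $\|Ly\|\le\eta_n$. The linear map $y\mapsto(Ly)_{<n}$ has rank at most $d_n$, so each of its values is attained at a vector of weight at most $d_n$. Therefore $\|b_{<n}\|\le\eta_n$.

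For $m>n$, the block $b_m$ is a sum of $J_n\le d_m$ vectors of norm at most $\eta_n$. Hence $|b_m|_m\le d_m^{1/d_m}\eta_n\le2\eta_n$.

Now $b-z\in\Gamma$ and $\|(b-z)_{>n}\|<1$. By \eqref{top}, we get $(b-z)_{>n}=0$ and $b_n=z_n+\lambda\mathbf 1_n$ for some $\lambda\in\F_p$. Consequently
\[
\|u(\pi v)-\lambda\pi v\|\le\|b-\lambda\mathbf 1_n\|\le\max\{2\eta_n,|z_n|_n\}.
\]
The right side tends to $0$ as $n\to\infty$, and $\F_p$ is finite. So $u(\pi v)\in\F_p\,\pi v$ for every $v\in V$. A linear map that preserves every line is scalar. Thus $u$ is scalar on $\pi(V)$, and by continuity on $G_p$.
\end{proof}

\begin{ex}[The group $G_0$]
Let $E_n=\Z$ for all $n$. Let $(t_n)_{n\ge1}$ be a sequence of positive integers in which every positive integer occurs infinitely often. Put $t_0=d_0=a_0=1$. For $n\ge1$ put
\[
d_n=\sum_{j<n}(nt_j)^{d_j}a_j,\qquad N_n=t_n^{d_n},
\]
and choose an integer $a_n$ such that
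\begin{equation}\label{an}
d_n!\ \text{ divides }\ a_n+1,\qquad a_n>N_n+d_n+a_{n-1}^3 .
\end{equation}
For $n\ge0$ let $|c|_n=|c|^{1/d_n}/t_n$. Define $\sigma:E_{\rm fin}\to\Z$ by $\sigma(x)=\sum_nx_na_n$, and let $\Gamma=\ker\sigma$.

For $x\in E$, $n\ge1$ and $k\in\Z$ we have
\begin{align}
|\sigma(x_{<n})|&\le d_n&&\text{if }\|x\|\le n,\label{head}\\
\|kx_{>n}\|&\le2\|x_{>n}\|&&\text{if }|k|\le a_n+1.\label{tail}
\end{align}
The first inequality follows from the definition of $d_n$. The second holds because $a_n+1\le d_m$ for $m>n$.

Suppose that $y\in E_{\rm fin}$ and $0<\|y\|<1$, and let $m$ be the last index with $y_m\ne0$. Then $m\ge1$ and $|y_m|<N_m$. By \eqref{an} and \eqref{head},
\begin{equation}\label{gap}
a_{m-1}^3<a_m-d_m\le|\sigma(y)|<N_ma_m<a_m^2 .
\end{equation}
In particular $\sigma(y)\ne0$, which proves \eqref{disc}. Put $G_0=E/\Gamma$. By means of $\sigma$ we identify its dense subgroup $E_{\rm fin}/\Gamma$ with $\Z$. Note that $\|ca_n\|\le|c|_n$ for $c\in\Z$.
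\end{ex}

\begin{lem}\label{dense}
Every non-zero element of $G_0$ generates a dense subgroup. In particular, $G_0$ is torsion-free and has no proper open subgroup.
\end{lem}

\begin{proof}
Let $g=\pi(x)\ne0$, and put $h_n=\sigma(x_{<n})$. Since $h_n\to g$, we have $0<|h_n|\le d_n$ for all large $n$.

Fix a positive integer $t$. For all large $n$ with $t_n=t$ we have $|x_n|_n<1/t$, and hence $x_n=0$. For such $n$, the number $k=(a_n+1)/h_n$ is an integer, and \eqref{tail} gives
\[
\|kg-1\|=\|a_n+\pi(kx_{>n})\|\le1/t+2\|x_{>n}\| .
\]
Letting first $n$ and then $t$ tend to infinity, we see that $1$ lies in the closure of $\Z g$. So $\Z g$ is dense.

The group $G_0$ is infinite, so it is torsion-free. It is not discrete, since $0<\|a_n\|\le1/t_n$. Every open subgroup is therefore non-zero, hence dense, hence equal to $G_0$.
\end{proof}

\begin{lem}\label{end0}
Every continuous endomorphism $u$ of $G_0$ is multiplication by an integer.
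\end{lem}

\begin{proof}
Write $u(1)=\pi(x)$ and $h_n=\sigma(x_{<n})$. Since $\Z$ is dense, it suffices to show that $x\in E_{\rm fin}$. Suppose not, and let $n\to\infty$ through the indices with $x_n\ne0$. Then $1/t_n\le|x_n|_n\to0$. Hence $a_n\to0$ in $G_0$, and so
\[
u(a_n)=h_na_n+x_na_n^2+\pi(a_nx_{>n})\longrightarrow0 .
\]
By \eqref{head} and \eqref{tail}, the first and last terms eventually have norms at most $2/t_n$ and $2\|x_{>n}\|$. Thus $x_na_n^2\to0$.

For large $n$ we therefore have $x_na_n^2=\sigma(y)$, where $y\in E_{\rm fin}$ and $0<\|y\|<1$. Also $1\le|x_n|<N_n<a_n$, so that $a_n^2\le|\sigma(y)|<a_n^3$. This contradicts \eqref{gap}, whether $m\le n$ or $m>n$.
\end{proof}

\begin{thm}\label{rigid}
Each of the abelian Polish groups $G_0$, $G_2$, $G_3$ is non-locally-compact. For every invariant metric on it, the isometries are exactly the maps $x\mapsto\pm x+g$.
\end{thm}

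\begin{proof}
Lemma \ref{affine} applies by Example \ref{Gp} and Lemma \ref{dense}. An isometry and its inverse are uniformly continuous. So every isometry is a topological automorphism followed by a translation. By Lemmas \ref{endp} and \ref{end0}, the automorphism is multiplication by a unit of $\F_2$, $\F_3$ or $\Z$, that is, by $\pm1$. Conversely, the maps $x\mapsto\pm x+g$ preserve every invariant metric.
\end{proof}

\section{On the number of values of a strong objective consistent estimate}

\begin{lem}\label{unc}
If all isometries of $(G,\rho)$ have the form $x\mapsto\pm x+g$, then $\Sp(G,\rho)$ contains no uncountable cardinal.
\end{lem}

\begin{proof}
Suppose otherwise. Uncountably many pieces of a witnessing partition are obtained from a fixed piece with the same sign. So there are a non-shy Borel set $A$ and an uncountable family $(g_\theta)$ such that the sets $A+g_\theta$ have pairwise shy intersections.

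By separability there are differences $h_n=g_{\theta_n}-g_{\theta_n'}$, with $\theta_n\ne\theta_n'$, that tend to $0$. Each set $A\cap(A+h_n)$ is shy, so $C=A\setminus\bigcup_n(A+h_n)$ is not shy. But no $h_n$ belongs to $C-C$. This contradicts Lemma \ref{stein}.
\end{proof}

\begin{thm}\label{sp23}
For all invariant metrics $\rho$ on the respective groups,
\[
\Sp(G_2,\rho)=\{2^j:j\ge1\}\cup\{\aleph_0\},\qquad
\Sp(G_3,\rho)=\{3^j,\ 2\cdot3^{j-1}:j\ge1\}\cup\{\aleph_0\}.
\]
\end{thm}

\begin{proof}
Theorems \ref{count} and \ref{rigid} and Lemma \ref{unc} settle the infinite cardinals. For a finite subgroup $H$ of $G_p$, let $D_H$ be the group of maps $x\mapsto\pm x+h$, $h\in H$. Its order is $|H|$ if $p=2$, and $2|H|$ if $p=3$.

Let a finite number $m$ belong to the spectrum. Then there are a Borel set $A$ and isometries $U_1,\dots,U_m$ such that every point outside a shy set lies in exactly one $U_i(A)$. By Theorem \ref{rigid}, all the $U_i$ belong to some $D_H$. Choose $x$ whose $D_H$-orbit avoids the shy set, and put $R=\{d\in D_H:d(x)\in A\}$. The sets $U_iR$ partition $D_H$, so $m$ divides $|D_H|$.

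Conversely, $|H|$ can be any power of $p$. Let $D$ be either $D_H$ or its subgroup of translations. It acts freely outside a finite invariant set. Let $A$ consist of the least points of the free orbits. The sets $d(A)$, $d\in D$, partition $G_p$ up to a finite set, which we add to one of them. Hence $|D|$ belongs to the spectrum whenever $|D|\ge2$.
\end{proof}

\begin{thm}\label{main}
For a cardinal $\kappa\ge2$ the following conditions are equivalent.

(i) Every non-locally-compact abelian Polish group has an invariant metric for which some statistical structure with $\kappa$ parameters has a strong objective consistent estimate.

(ii) In every non-locally-compact abelian Polish group, for every invariant metric, every orthogonal statistical structure with $\kappa$ parameters has a strong objective consistent estimate, and such structures exist.

(iii) $\kappa=2$ or $\kappa=\aleph_0$.
\end{thm}

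\begin{proof}
Condition (iii) implies (ii) by Theorems \ref{two} and \ref{count} and Lemma \ref{dict}(ii); distinct Dirac measures provide the structures. Clearly (ii) implies (i). If (i) holds, then by Lemma \ref{dict}(i) the cardinal $\kappa$ belongs to both sets in Theorem \ref{sp23}. Their intersection is $\{2,\aleph_0\}$.
\end{proof}

\begin{rem}
Taking $\kappa=2^{\aleph_0}$ answers Problem 6.1 and the question in Remark 6.18 of \cite{KKP} in the negative, whether the metric is prescribed or may be chosen.

The existence of an objective estimate fails to imply that of a strong one already for three parameters. Indeed, partition $G_2$ into three Borel sets with non-empty interiors, and modify them as in the proof of Lemma \ref{dict}(ii). This gives an objective consistent estimate for any orthogonal structure with three parameters. By Theorem \ref{sp23}, no invariant metric admits a strong one.
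\end{rem}

\begin{rem}\label{nonab}
For a non-abelian group, invariant metrics and shy sets are defined by means of two-sided translations, as in \cite{KKP}. Lemma \ref{dict} and Theorem \ref{two} then hold for every non-locally-compact Polish group with an invariant metric. The proofs are the same, with $U(x)=sx$ or $U(x)=x^{-1}$.

Theorem \ref{count} extends to Polish groups $G$ that contain a non-compact closed abelian subgroup $H$. Write $H$ as the disjoint union of the sets $f_kA$, and let $R$ be a Borel set that meets each coset $Hg$ once. The set $AR$ is Borel, being a continuous one-to-one image of $A\times R$, and the sets $f_kAR$ partition $G$.
\end{rem}

For the full class of groups considered in \cite{KKP}, only one cardinal is thus left undecided.

\begin{prob}\label{pnonab}
Does every non-locally-compact Polish group with an invariant metric carry a strong objective consistent estimate with exactly $\aleph_0$ values?
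\end{prob}

\section{On strong objective consistent estimates in torsion-free groups}

The counting argument of Theorem \ref{sp23} is not available in $G_0$. Let $\mathcal M$ be the group of bounded Borel functions $G_0\to\Z$, where two functions are identified if they agree outside a shy set. It is a module over the group ring $\Z[G_0]$. We write the elements of this ring as finite sums $\sum_vc_vz^v$, acting by $(z^vf)(x)=f(x-v)$. Since $G_0$ is torsion-free, any two elements of $\Z[G_0]$ lie in a ring of Laurent polynomials. So $\Z[G_0]$ has no zero divisors.

Step 1 of the following proof is the argument of Kari and Szabados \cite{KS}, adapted to $\mathcal M$.

\begin{lem}\label{ann}
If $f\in\mathcal M$ and $Pf=0$ for some non-zero $P\in\Z[G_0]$, then $z^gf=f$ for all $g\in G_0$.
\end{lem}

\begin{proof}
\textbf{Step 1.} Write $P=\sum_{v\in S}c_vz^v$ with all $c_v\ne0$, and put $P_r=\sum_{v\in S}c_vz^{rv}$. Choose a positive integer $s\ge\sup|f|\cdot\sum_v|c_v|$.

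Suppose that $P_rf=0$ and that $q>s$ is prime. Since $P_{rq}\equiv P_r^{\,q}\pmod q$, the values of $P_{rq}f$ are divisible by $q$ outside a shy set. They are bounded by $s$, so $P_{rq}f=0$. Put $L=s!$. All prime factors of $1+jL$ exceed $s$, and therefore $P_{1+jL}f=0$ for every $j\ge0$.

Fix $v_0\in S$ and write $\prod_{v\ne v_0}(X-z^{Lv})=\sum_jw_jX^j$, where $w_j\in\Z[G_0]$. Then
\[
\sum_jw_jP_{1+jL}=c_{v_0}z^{v_0}\prod_{v\ne v_0}(z^{Lv_0}-z^{Lv}).
\]
It follows that
\begin{equation}\label{prod}
\prod_{v\in S\setminus\{v_0\}}\bigl(z^{L(v-v_0)}-1\bigr)f=0 .
\end{equation}
All the exponents $L(v-v_0)$ are non-zero.

\textbf{Step 2.} Let $b\in\mathcal M$ satisfy $z^vb=b$ for some $v\ne0$. We claim that $b$ is invariant under all translations. Otherwise there are $g\in G_0$, integers $i\ne j$ and a non-shy Borel set $C$ such that
\[
b(x+kv)=i,\qquad b(x+g)=j\qquad(x\in C,\ k\in\Z).
\]
By Lemmas \ref{stein} and \ref{dense}, we have $kv-g=x_1-x_2$ for some $k\in\Z$ and $x_1,x_2\in C$. Then $j=b(x_1+g)=b(x_2+kv)=i$, a contradiction.

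\textbf{Step 3.} Fix $g\in G_0$. By Step 2, the factors in \eqref{prod} can be replaced, one at a time, by $z^g-1$. Thus $(z^g-1)^{|S|-1}f=0$. For $x$ outside a shy set, the sequence $k\mapsto f(x+kg)$ is therefore a bounded polynomial, hence a constant.
\end{proof}

\begin{thm}\label{sp0}
For every invariant metric $\rho$ on $G_0$, each element of $\Sp(G_0,\rho)$ is either $\aleph_0$ or an even integer different from $4$.
\end{thm}

\begin{proof}
Uncountable cardinals are excluded by Theorem \ref{rigid} and Lemma \ref{unc}. Let $A$ be a piece of a witnessing partition into $m<\infty$ sets. Let $f$ and $\check f$ be the indicator functions of $A$ and $-A$. By Theorem \ref{rigid},
\begin{equation}\label{tile}
Pf+Q\check f=1,
\end{equation}
where $P$ and $Q$ are sums of $m_+$ and $m_-$ monomials $z^v$, and $m_++m_-=m$.

Let $*$ be the involution of $\Z[G_0]$ given by $z^v\mapsto z^{-v}$. Reflecting \eqref{tile} gives $P^*\check f+Q^*f=1$. Eliminating $\check f$, we obtain
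\begin{equation}\label{elim}
(PP^*-QQ^*)f=m_+-m_- .
\end{equation}
Fix $g\ne0$, and note that $z^g-1$ annihilates constants.

Suppose that $PP^*\ne QQ^*$. Then the non-zero element $(z^g-1)(PP^*-QQ^*)$ annihilates $f$. By Lemma \ref{ann}, the function $f$ is invariant under all translations, and hence so is $\check f$. Now \eqref{tile} reads $m_+f+m_-\check f=1$. Neither $A$ nor $-A$ is shy, so $m_+,m_-\le1$ and $m=2$.

Suppose that $PP^*=QQ^*$. Then \eqref{elim} gives $m_+=m_-$, so $m$ is even. If $m=4$, then $P=z^s(1+z^v)$ and $Q=z^t(1+z^w)$ with $z^v+z^{-v}=z^w+z^{-w}$. Thus $w=\pm v$, and $1+z^v$ divides both $P$ and $Q$. By \eqref{tile}, we have $(1+z^v)b=1$ for some $b\in\mathcal M$. Lemma \ref{ann}, applied to $(z^g-1)(1+z^v)$, gives $z^vb=b$. Hence $2b=1$, which is impossible.
\end{proof}

The second case of this proof does occur when $m\ge6$. The reason is that a triangle with $n(n+1)/2$ lattice points and its reflection fit together into a rectangle in two different ways.

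\begin{thm}\label{pronic}
Let $G$ be a non-locally-compact abelian Polish group whose torsion subgroup is finite. Then $n(n+1)\in\Sp(G,\rho)$ for every $n\ge1$ and every invariant metric $\rho$.
\end{thm}

\begin{proof}
Since $G$ is uncountable and has finite torsion, it contains a subgroup $\Lambda$ that we may identify with $\Z^2$. The set $X=\{x:2x\notin\Lambda\}$ has countable complement. It is a union of cosets $Y$ of $\Lambda$, each satisfying $Y\ne-Y$. In this proof, distances are $\ell^\infty$-distances within a coset, and distinct cosets are infinitely far apart.

Put $\ell=n(n+1)$. A \emph{box} is a translate of $\{0,\dots,n-1\}\times\{0,\dots,n\}$ (type 1) or of $\{0,\dots,n\}\times\{0,\dots,n-1\}$ (type 2). We first construct a Borel partition of $X$ into boxes that is invariant under $x\mapsto-x$.

\textbf{Step 1.} A \emph{grid} on a coset is a partition into the squares $c+\ell\lambda+\{0,\dots,\ell-1\}^2$, $\lambda\in\Lambda$, for some point $c$. Each grid $\mathcal G$ has a refinement $\mathcal G^i$ into boxes of type $i$. This refinement is invariant under $\Lambda_i$, where
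\[
\Lambda_1=n\Z\times(n+1)\Z,\qquad\Lambda_2=(n+1)\Z\times n\Z .
\]
We have $\Lambda_1+\Lambda_2=\Lambda$ and $\Lambda_1\cap\Lambda_2=\ell\Lambda$. So for any two grids $\mathcal G,\mathcal K$ on the same coset, there is a unique grid $\mathcal H$ that is both a $\Lambda_1$-translate of $\mathcal G$ and a $\Lambda_2$-translate of $\mathcal K$. It satisfies
\begin{equation}\label{refine}
\mathcal H^1=\mathcal G^1,\qquad\mathcal H^2=\mathcal K^2 .
\end{equation}

\textbf{Step 2.} Apply Lemma \ref{asi} to the group of maps $x\mapsto\pm x+\lambda$, $\lambda\in\Lambda$, acting on $X$. Take for $S$ the maps with $\|\lambda\|_\infty\le6\ell$. We obtain a partition $X=X_0\cup X_1$. Put
\[
W_i=\{x\in X:\min\{x,-x\}\in X_i\}\qquad(i=0,1).
\]
The map $x\mapsto\min\{x,-x\}$ is two-to-one and sends adjacent points to adjacent or equal points. So the components of $W_0$ and $W_1$ are finite. They are also symmetric, since $x\mapsto-x$ belongs to $S$.

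For a component with least point $c$, take the grid on $c+\Lambda$ determined by $c$, and take its reflection on $-c+\Lambda$. Assign to each point of the component the grid on its own coset. This gives a grid $\mathcal G(x)$ for $x\in W_0$ and a grid $\mathcal K(x)$ for $x\in W_1$. Two points of the same $W_i$ at distance at most $6\ell$ receive the same grid.

Extend $\mathcal G$ to the points within distance $2\ell$ of $W_0$ by copying the grid of any point of $W_0$ within that distance. Extend $\mathcal K$ in the same way. Where both are defined, let $\mathcal H(x)$ be given by Step 1. Each of the three assignments is Borel and commutes with the reflection. Each takes the same value at any two points of its domain at distance at most $2\ell$.

\textbf{Step 3.} Let $Z$ consist of $W_0$ and of all points $x$ such that $\mathcal H(x)$ is defined and its square containing $x$ meets $W_0$. Points of $Z$ are within distance $\ell$ of $W_0$, and points of $X\setminus Z$ lie in $W_1$. Let $B(x)$ be the box containing $x$ in $\mathcal G(x)^1$ if $x\in Z$, and in $\mathcal K(x)^2$ if $x\notin Z$.

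We claim that $B(x)$ lies either in $Z$ or in its complement. Otherwise it contains points $y\in Z$ and $y'\notin Z$, one of which is $x$. Both points are within distance $2\ell$ of $W_0$ and of $W_1$. So each of $\mathcal G,\mathcal K,\mathcal H$ is defined, and takes the same value, at $y$ and $y'$. By \eqref{refine}, the box $B(x)$ lies in a single square of $\mathcal H(y)$. This square meets $W_0$, since $y\in Z$. Hence $y'\in Z$, a contradiction.

It follows that $B(y)=B(x)$ for every $y\in B(x)$. Thus the boxes $B(x)$ form a Borel partition of $X$, and $B(-x)=-B(x)$.

\textbf{Step 4.} Let $F=\{(i,j)\in\Lambda:i,j\ge0,\ i+j<n\}$, so that $|F|=\ell/2$. A box of either type, with lower left corner $a$ and upper right corner $b$, is the disjoint union of $a+F$ and $b-F$. Let $A$ be the Borel set of lower left corners of our boxes. By symmetry, the set of upper right corners is $-A$. Therefore the $\ell$ sets
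\[
A+f,\qquad-A-f\qquad(f\in F)
\]
partition $X$. Adding the countable set $G\setminus X$ to one of them completes the proof.
\end{proof}

\begin{cor}
For every non-locally-compact abelian Polish group $G$ and every invariant metric $\rho$, the set $\Sp(G,\rho)$ contains infinitely many integers. In particular, no single abelian group can replace the pair $G_2,G_3$ in the proof of Theorem \ref{main}.
\end{cor}

\begin{proof}
If the torsion subgroup is finite, apply Theorem \ref{pronic}. Otherwise $G$ has arbitrarily large finite subgroups, and their orders belong to the spectrum by Lemma \ref{trans}.
\end{proof}

By Theorems \ref{sp0} and \ref{pronic}, a strong objective estimate on $G_0$ can have $2$ or $6$ values, but not $3$, $4$, $5$ or $7$. The first undecided number is $8$.

\begin{prob}
Are the numbers $n(n+1)$ the only integers in the spectrum of $G_0$?
\end{prob}

\end{document}
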